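# Steepest descent-like methods for symmetric indefinite systems with spectral intervals of unequal length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steepest descent-like methods PSDI and PSDI-1D of Vecharynski and Knyazev have the convergence factor $(\kappa-1)/(\kappa+1)$, $\kappa=ad/bc$, when the preconditioned spectrum lies in intervals $[a,b]\cup[c,d]$ of equal length. We ask how far the assumption on the lengths can be relaxed. Let $a/b>1$ and $d/c>1$ be fixed, so that $\kappa$ is constant, and let $R=c/|b|$ grow. Every deterministic scheme whose residual polynomial has fixed degree and depends continuously on the normalized spectral weights of the residual needs order $R$ steps per digit in the worst case. If $d/c$ exceeds an absolute constant, so does PSDI augmented by the previous search direction. In contrast, PSDI-1D with independent shifts from a suitable distribution needs $O(\ln R)$ steps per digit in mean square. This matches the worst-case order of PMINRES. All results assume exact arithmetic.

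## 1. Introduction

Let $Ax=f$ be a nonsingular symmetric indefinite system with a symmetric positive definite (SPD) preconditioner $T$, and let the spectrum of $TA$ lie in
$$\mathcal I=[a,b]\cup[c,d],\qquad a\le b<0<c\le d .$$
Write $r^{(i)}=f-Ax^{(i)}$, $w^{(i)}=Tr^{(i)}$ and $s^{(i)}=TAw^{(i)}$.

Vecharynski and Knyazev [1] study two analogues of preconditioned steepest descent (PSD) for this problem. PSDI minimizes the residual $T$-norm over corrections in $\mathrm{span}\{w^{(i)},s^{(i)}\}$. PSDI-1D minimizes it along $s^{(i)}-\beta w^{(i)}$, where we call $\beta$ the *shift*. If the intervals have equal length, then PSDI, and PSDI-1D with $\beta=b+c$, satisfy
$$\|r^{(i+1)}\|_T\le\frac{\kappa-1}{\kappa+1}\,\|r^{(i)}\|_T,\qquad \kappa=\frac{ad}{bc}.\tag{1}$$

In general we may assume $d-c\ge b-a$, after changing the sign of $A$. Extending the shorter interval gives (1) with $\kappa$ replaced by
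$$\hat\kappa=\frac dc\Big(1+\frac{d-c}{|b|}\Big);\tag{2}$$
see also [2]. The loss can be arbitrarily large. If $a/b>1$ and $d/c>1$ are fixed and $R=c/|b|\to\infty$, then $\kappa$ is constant while $\hat\kappa$ is of order $R$.

We examine three ways of avoiding this loss.

The first is a better deterministic choice of the iteration parameters. We show that no continuous, scale-invariant choice improves on (2) in the worst case, even if the whole spectrum is known.

The second is randomization. Random shifts are observed in [1] to speed up PSDI-1D, and it is suggested there that a well chosen distribution could do more. We prove such a speedup. When $|a|\le c/4$, drawing a random shift only occasionally, and using $\beta=0$ otherwise, replaces the factor $R$ in the iteration count by $\ln R$. For fixed $a/b$ and $d/c$, preconditioned MINRES (PMINRES) has the same worst-case order.

The third is to add the previous correction to the search subspace. This scheme has been reported to behave much like PMINRES [2]. We construct $5\times5$ systems with bounded $\kappa$ on which it needs order $R$ steps per digit.

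These questions are treated in Sections 2, 3 and 4, respectively. Section 5 gives examples, and Section 6 concludes. Replacing $A$ by $T^{1/2}AT^{1/2}$ and $r$ by $T^{1/2}r$, we take $T=I$ in all proofs.

## 2. Deterministic PSD-like iterations

Let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ have distinct nonzero eigenvalues. Let $\mathcal P_m$, $m<n$, be the set of real polynomials of degree at most $m$ with $p(0)=1$. The *weights* $\omega_j=r_j^2/\|r\|^2$ of a residual form a point $\omega(r)$ of the probability simplex $\Omega$. They determine all the normalized inner products $(r,A^kr)/(r,r)$.

We consider iterations
$$r^{(i+1)}=p_{\omega(r^{(i)})}(A)\,r^{(i)},\tag{3}$$
where the rule $\omega\mapsto p_\omega\in\mathcal P_m$ may depend on $A$ in any way. Put
$$\|p\|_\omega^2=\sum_j\omega_jp(\lambda_j)^2,\qquad \rho_m=\min_{p\in\mathcal P_m}\max_j|p(\lambda_j)|>0 .$$
Call the rule *admissible* if it is bounded and each of its points of discontinuity has a neighborhood on which $\sup\|p_\omega\|_\omega<\rho_m$.

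Every continuous rule is admissible, for instance PSDI-1D with a continuous adaptive shift $\beta(\omega)\in(b,c)$. The exception accommodates PSDI, whose polynomial is discontinuous at eigenvectors, where its reduction factor tends to zero.

### 2.1. The lower bound

**Theorem 1.** *For every admissible rule there are $r^{(0)}\ne0$ and $\rho\ge\rho_m$ such that (3) gives $\|r^{(i)}\|=\rho^i\|r^{(0)}\|$ for all $i$.*

**Proof.** Let $K\subset\mathcal P_m$ be a compact convex set containing all $p_\omega$. Let $F(\omega)$ be the convex hull of all limits of sequences $p_{\omega_k}$ with $\omega_k\to\omega$. For $p\in K$, let $G(p)$ be the set of weights supported on the indices where $|p(\lambda_j)|$ is largest.

Both maps have closed graphs and nonempty convex values. By Kakutani's fixed point theorem on $\Omega\times K$, there is a pair with $p\in F(\omega)$ and $\omega\in G(p)$. Thus
$$\rho:=\|p\|_\omega=\max_j|p(\lambda_j)|\ge\rho_m .$$

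If the rule were discontinuous at $\omega$, every limit in the definition of $F(\omega)$ would have $\|\cdot\|_\omega<\rho_m$. By convexity so would $p$, a contradiction. Hence $p=p_\omega$.

Take $r^{(0)}_j=\sqrt{\omega_j}$. A step multiplies each nonzero component by $\pm\rho$. The weights, and therefore the polynomial, never change. $\square$

**Corollary 1.** *Let $A=\mathrm{diag}(b,c,d)$ with $c<d$. Every admissible rule of degree two has an initial residual for which*
$$\|r^{(i)}\|\ge\Big(\frac{\hat\kappa-1}{\hat\kappa+1}\Big)^i\|r^{(0)}\|\quad\text{for all } i .$$

**Proof.** Let $L_b,L_c,L_d$ be the values at zero of the Lagrange basis polynomials for $b,c,d$. They sum to one, the first two are positive, and
$$L_d=\frac{bc}{(d-b)(d-c)}=-\frac1{\hat\kappa-1}.$$
Interpolating $p\in\mathcal P_2$ gives $1=p(0)\le\big(1+\frac{2}{\hat\kappa-1}\big)\max_j|p(\lambda_j)|$. Now apply Theorem 1. $\square$

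### 2.2. PSDI vs other deterministic schemes

By Corollary 1, PSDI is worst-case optimal among admissible rules of degree two, for equal as well as unequal lengths.

A larger fixed degree does not change the order. Take as eigenvalues $b\in[-c,0)$ and $m+1$ equispaced points of $[c,d]$. A polynomial of degree $m$ that is bounded by one at these $m+1$ points has $|p'|\le C/c$ on $[-c,0]$, where $C=C(m,d/c)$. Therefore $\rho_m\ge1-C/R$.

Slow invariant residuals are known for particular methods, including steepest descent [3], its $s$-step versions [4] and the Barzilai–Borwein method [5]. The limiting directions of restarted MINRES are treated in [6]. Theorem 1 needs no formula for the rule. Its proof adapts Nash's argument for the existence of equilibria [7].

## 3. Randomized minimization over a one-dimensional subspace

A PSDI-1D step with shift $\beta$ is
$$r^+=r-\alpha S_\beta r,\qquad S_\beta=A(A-\beta I),\qquad \alpha=\frac{(r,S_\beta r)}{\|S_\beta r\|^2},\tag{4}$$
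with $\alpha=0$ if $S_\beta r=0$. It never increases the residual norm.

Given an integer $M$ and a probability distribution $\nu$ on $\mathbb R$, we choose the shifts independently as follows:
$$\beta=0\ \text{ with probability }1-1/M,\qquad \beta\sim\nu\ \text{ otherwise}.\tag{5}$$
The cost and storage per step are those of PSDI-1D. The randomization in [1] corresponds to $M=1$ with $\nu$ uniform on $(b,c)$.

### 3.1. The convergence bound

The next theorem also allows large negative eigenvalues.

**Theorem 2.** *Let the spectrum lie in $[a,b]\cup\{\lambda:c\le|\lambda|\le d\}$, where $|a|\le c/4$. Let*
$$M\ge125\,\frac{d^2}{c^2}\ln\frac d{|b|},\qquad \tau=\int_{(0,d]}\frac{\beta^2}{d^2}\,\nu(\mathrm d\beta).$$
*Then, for every initial residual, iteration (4)–(5) satisfies*
$$\mathbb E\,\|r^{(jM)}\|^2\le\Big(1-\frac{\tau}{648}\,\frac ba\Big)^j\,\|r^{(0)}\|^2,\qquad j=0,1,\dots\tag{6}$$

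**Proof.** Write $r=e+h$, where $e$ is the spectral component in $[a,b]$. Put $P=\|Ah\|^2$ and $Q=\|Ae\|^2$. Call a nonzero residual *smooth* if $P<2Q$, and *rough* otherwise.

*Step 1: a positive shift is effective on a smooth residual.* Let $\ell=-(e,Ae)$, so that $Q\le|a|\ell$ and $\|e\|^2\le\ell/|b|$. For a smooth residual,
$$|(h,Ah)|\le P/c\le2|a|\ell/c\le\ell/2 .$$
Hence, for $0<\beta\le d$,
$$(r,S_\beta r)\ge\frac{\beta\ell}2,\qquad \|S_\beta r\|^2\le4d^2(P+Q)\le12d^2|a|\ell,\qquad \|r\|^2\le\frac\ell{|b|}+\frac P{c^2}\le\frac{9\ell}{8|b|}.$$
Since $\|r^+\|^2=\|r\|^2-(r,S_\beta r)^2/\|S_\beta r\|^2$, we obtain
$$\|r^+\|^2\le\Big(1-\frac{\beta^2}{54d^2}\,\frac ba\Big)\|r\|^2 .\tag{7}$$

*Step 2: zero shifts produce smooth residuals.* Let $r_0,\dots,r_M$ be generated with $\beta=0$ throughout. We claim that one of the following holds:

- (A) $\|r_M\|^2\le\frac12\|r_0\|^2$;
- (B) at least $M/4$ of $r_0,\dots,r_{M-1}$ are smooth.

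We may assume that no residual vanishes. The step lengths are $\alpha_k=\|Ar_k\|^2/\|A^2r_k\|^2\ge d^{-2}$, and
$$\Delta_k:=\|r_k\|^2-\|r_{k+1}\|^2=\alpha_k(P_k+Q_k)\ge\frac{b^2}{d^2}\|r_k\|^2 .\tag{8}$$
From $r_{k+1}\perp A^2r_k$ we get the classical identity $(r_{k+2},r_k)=(r_{k+1},r_k)=\|r_{k+1}\|^2$; compare [3, 4]. It gives
$$\Delta_k-\Delta_{k+1}=\|r_k-r_{k+2}\|^2\ge0 .\tag{9}$$

Put $H_k=\|h_k\|^2$. If $r_k$ is rough, then $\alpha_k\|A^2h_k\|^2\le P_k+Q_k\le\frac32P_k$. Therefore
$$H_k-H_{k+1}=\alpha_k\big(2P_k-\alpha_k\|A^2h_k\|^2\big)\ge\frac{\alpha_kP_k}2\ge\max\Big\{\frac{\Delta_k}3,\ \frac{c^2H_k}{2d^2}\Big\}.$$
If $r_{k+1}$ is also rough, then $H_{k+2}\le H_{k+1}$, and (9) yields
$$\Delta_k-\Delta_{k+1}\ge\big(\sqrt{H_k}-\sqrt{H_{k+1}}\big)^2\ge\frac{(H_k-H_{k+1})^2}{4H_k}\ge\frac{c^2}{24d^2}\,\Delta_k .\tag{10}$$

Suppose that (B) fails. Then (10) holds for at least $M/2-1$ indices $k\le M-2$. Since $d/|b|\ge4$, the assumption on $M$ gives $M/2-1\ge24(d/c)^2\ln(2d^2/b^2)$. By (9) and (10),
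$$\Delta_{M-1}\le\frac{b^2}{2d^2}\Delta_0\le\frac{b^2}{2d^2}\|r_0\|^2 .$$
Together with (8), this proves (A).

*Step 3: a block of $M$ random steps.* Condition on the residual $r_0$ at the start of the block. Up to the first draw from $\nu$, the iteration follows the sequence of Step 2. Note that $(1-1/M)^M\ge1/3$.

In case (A), with probability at least $1/3$ there is no draw, and the squared norm is at least halved. The expected relative decrease is then at least $1/6$.

In case (B), the first draw occurs at a smooth residual with probability at least $\frac M4\cdot\frac1M\cdot\frac13=\frac1{12}$. By (7), the expected relative decrease is at least $\tau b/(648a)$.

The second bound is the smaller, and induction over the blocks gives (6). $\square$

**Corollary 2.** *For every $\mathcal I$ with $d-c\ge b-a$ there is a distribution of independent shifts with the following property. For every spectrum in $\mathcal I$, every $r^{(0)}$ and every $0<\delta\le1/2$, PSDI-1D attains $\mathbb E\|r^{(i)}\|^2\le\delta^2\|r^{(0)}\|^2$ within*
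$$O\Big(\frac ab\,\frac{d^2}{c^2}\,\ln\Big(2+\frac d{|b|}\Big)\ln\frac1\delta\Big)$$
*steps. If all shifts must lie in $(b,c)$, the same holds with $d^4/c^4$ in place of $d^2/c^2$.*

**Proof.** If $|a|\le c/4$, apply Theorem 2 with the least allowed $M$. The point mass at $d$ has $\tau=1$, and the uniform distribution on $(b,c)$ has $\tau\ge c^2/(4d^2)$. If $|a|>c/4$, then $\hat\kappa\le5(a/b)(d/c)^2$, and the constant shift $b+c$ suffices. $\square$

Up to one logarithm, the iteration count is thus polynomial in $\kappa$ for all pairs of intervals. Corollary 1 rules this out for admissible rules of degree two.

The proof also shows that some continuity assumption is needed in Theorem 1. Under the assumptions of Theorem 2, use $\beta=d$ whenever this step would satisfy (7), and $\beta=0$ otherwise. By Step 2, this deterministic switching rule reduces $\|r\|^2$ at least by the factor $1-b/(54a)$ in every $M$ steps.

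### 3.2. Randomized PSDI-1D vs PMINRES

Let $\eta_k=\min_{p\in\mathcal P_k}\max_{\mathcal I}|p|$. For each $k$, there are a symmetric matrix with spectrum in $\mathcal I$ and an initial residual for which the relative PMINRES residual at step $k$ equals $\eta_k$ [8, Section 3.1]. A standard potential-theoretic estimate now shows that the logarithm cannot be removed.

**Proposition 1.** *If $a<b$, $c<d$ and $|a|<c$, then $\eta_k\ge\exp\big(-Ck/\ln(c/|a|)\big)$, where $C$ depends only on $a/b$ and $d/c$.*

**Proof.** Let $g_J$ be the Green function of $\mathbb C\setminus J$ with pole at infinity, and let $p$ attain $\eta_k$. On the circle $|z|=c$, the Bernstein–Walsh inequality gives
$$\ln(|p|/\eta_k)\le k\,g_{[c,d]}\le C_1k,$$
where $C_1$ depends only on $d/c$. On this circle $g_{[a,b]}\ge\ln(c/|a|)$, because $[a,b]$ lies in the disk of radius $|a|$. Hence
$$\ln\frac{|p(z)|}{\eta_k}\le\frac{C_1k}{\ln(c/|a|)}\,g_{[a,b]}(z)$$
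holds on the circle and on $[a,b]$. By the maximum principle it holds at $z=0$. There $p=1$, and $g_{[a,b]}(0)$ depends only on $a/b$. $\square$

For fixed $a/b>1$ and $d/c>1$, both PMINRES and randomized PSDI-1D therefore have worst-case iteration counts of order $\ln R\,\ln(1/\delta)$ as $R\to\infty$.

### 3.3. Randomized PSDI-1D vs existing schemes

Following many short steps by a long one is a known way to obtain logarithmic dependence on the separation of two clusters in definite problems [9, 10]. Random step lengths can also accelerate gradient descent [11, 12]. Those methods prescribe the step lengths and may increase the objective. In (4), every step is an exact minimization, and only the direction is chosen, independently of the residual.

## 4. Residual minimization over a three-dimensional subspace

Consider the locally optimal scheme that minimizes the residual norm over
$$x^{(i+1)}\in x^{(i)}+\mathrm{span}\{w^{(i)},\,s^{(i)},\,x^{(i)}-x^{(i-1)}\},\qquad x^{(-1)}=x^{(0)}=0 .\tag{11}$$
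It underlies the eigensolver of [2] and uses the same augmentation as LGMRES [13]. Its search subspace contains that of PSDI, so (1) holds with $\hat\kappa$.

Conjugate gradients can be slowed by a wrong initial direction [14] or by a variable preconditioner [15]. Our example has the standard start and a fixed preconditioner.

**Theorem 3.** *There are absolute constants $C,D,R_0$ with the following property. If $d/c\ge D$ and $R=c/|b|\ge R_0$, then there are a diagonal $5\times5$ matrix with spectrum in $\{b\}\cup[c,d]$ and an $f\ne0$ for which (11) satisfies*
$$\|r^{(i+1)}\|\ge(1-C/R)\,\|r^{(i)}\|\quad\text{for all } i\ge0 .$$

We construct the whole sequence of residual directions at once, by perturbing a solvable limiting problem.

### 4.1. Two lemmas

**Lemma 1.** *Let vectors $v_i$, $i\ge0$, satisfy $(v_{i+1},v_i)\ne0$ and*

1. *$v_{i+1}\in\mathrm{span}\{v_i,Av_i,A^2v_i,v_{i-1}\}$, where $v_{-1}=0$;*
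2. *$(v_{i+1},Av_i)=(v_{i+1},A^2v_i)=0$;*
3. *$(v_{i+1},v_{i-1})(v_i,v_i)=(v_{i+1},v_i)(v_i,v_{i-1})$ for $i\ge1$.*

*If $r^{(0)}=v_0$, then each residual $r^{(i+1)}$ of (11) is the orthogonal projection of $r^{(i)}$ onto $v_{i+1}$.*

**Proof.** We use induction, so that $r^{(i)}$ and $r^{(i-1)}$ are nonzero multiples of $v_i$ and $v_{i-1}$. Let
$$\mathcal S=\mathrm{span}\{Ar^{(i)},\,A^2r^{(i)},\,r^{(i-1)}-r^{(i)}\},$$
omitting the last vector if $i=0$. Conditions 2 and 3 give $v_{i+1}\perp\mathcal S$. Condition 1 gives $v_{i+1}\in\mathrm{span}\{r^{(i)}\}+\mathcal S$. Since $v_{i+1}\ne0$, it follows that $r^{(i)}\in\mathrm{span}\{v_{i+1}\}\oplus\mathcal S$. The minimization removes the component in $\mathcal S$. $\square$

Let $\mathcal X$ be the Banach space of sequences $x_j=\bar x_j+\tilde x_j$, with $\bar x$ of period four, for which the norm
$$\max_j|\bar x_j|+\sup_j(4/3)^j|\tilde x_j|$$
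is finite. Multiplication and index shifts are continuous on $\mathcal X$. Reciprocals of elements bounded away from zero also belong to $\mathcal X$.

We need the equation
$$x_j\big(x_j-\theta_jx_{j-1}-(1-\theta_j)x_{j+1}\big)=k_j .\tag{12}$$
For $\theta_j=1/2$ and constant $k_j$, it is a form of the map of Hénon studied by Devaney [16]. As there, solutions are selected by their signs.

**Lemma 2.** *(i) For $\theta_j=1/2$, $k_j=1$ and $x_0=0$, equations (12) with $j\ge1$ have a solution in $\mathcal X$ with $0.7\le|x_j|\le1.2$ for $j\ge1$ and periodic part $(\bar x_0,\dots,\bar x_3)=(1,1,-1,-1)$.*

*(ii) Let $\theta,k\in\mathcal X$, $0\le\theta_j\le1$, $\theta_0=0$ and $\inf k_j>0$. Then equations (12) with $j\ge0$ have a solution in $\mathcal X$ with $\inf|x_j|>0$.*

*In both cases the linearized equations are uniquely solvable in $\mathcal X$ for every right-hand side in $\mathcal X$.*

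**Proof.** Prescribe the signs $e_j$ of $x_j$, and put $m_j=e_j(\theta_jx_{j-1}+(1-\theta_j)x_{j+1})$. Then (12) reads
$$|x_j|=\Phi(m_j,k_j),\qquad\Phi(m,k)=\tfrac12\big(m+\sqrt{m^2+4k}\big).$$

In case (i), use the signs of the stated periodic part. On the box $0.7\le|x_j|\le1.2$ we have $-0.6\le m_j\le0.25$. Thus $0.74\le\Phi\le1.14$ and $0<\partial_m\Phi<0.6$.

In case (ii), use alternating signs and the box $0\le|x_j|\le\sup_l\sqrt{k_l}$. Then $m_j\le0$, so $0<\Phi\le\sqrt{k_j}$ and $0<\partial_m\Phi\le1/2$.

In each case we have a contraction of the box in the supremum norm. Its fixed point is bounded away from zero, since $m$ is bounded and $\inf k_j>0$.

The same argument gives a periodic solution $\bar x$ for the periodic parts of the coefficients. In case (i) this solution has $|\bar x_j|=1$. For large $j$, the quantities $E_j=\sup_{l\ge j}|x_l-\bar x_l|$ satisfy
$$E_j\le0.6\,E_{j-1}+O((3/4)^j).$$
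Hence $E_j=O((3/4)^j)$ and $x\in\mathcal X$.

After division by $e_j\sqrt{m_j^2+4k_j}$, the linearized equations have the form
$$\dot x_j=\partial_m\Phi(m_j,k_j)\big(\theta_j\dot x_{j-1}+(1-\theta_j)\dot x_{j+1}\big)+q_j,\qquad q\in\mathcal X .$$
This is again a contraction with constant $0.6$ and coefficients in $\mathcal X$, so the same argument applies. $\square$

### 4.2. Proof of Theorem 3

Scale so that $c=1/2$ and $b=-\epsilon$. For small $t>0$ and $\sigma$ near $\sqrt2$, put
$$B=\mathrm{diag}(1,\sigma,t^{-2},2t^{-2}),\qquad A=\mathrm{diag}(0,B)-\epsilon I,\qquad v_i=(1,\sqrt\epsilon\,h_i).$$

Condition 1 of Lemma 1 holds if there are quadratic polynomials $p_i$ and numbers $\mu_i$ with
$$h_{i+1}+\mu_ih_{i-1}=p_i(B)h_i,\qquad p_i(0)=1+\mu_i,\qquad \mu_0=0 .\tag{13}$$
After division by $\epsilon$, conditions 2 and 3 become
$$(h_{i+1},(B-\epsilon I)h_i)=1,\qquad(h_{i+1},(B-\epsilon I)^2h_i)=-\epsilon,\tag{14}$$
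$$(h_{i+1}-h_i,h_{i-1}-h_i)=\epsilon\big[(h_{i+1},h_i)(h_i,h_{i-1})-(h_{i+1},h_{i-1})\|h_i\|^2\big].\tag{15}$$
We seek a solution that is bounded uniformly in $i$ and $\epsilon$.

*Step 1: change of variables.* For $j\ge0$, set
$$
\begin{aligned}
h_{2j}&=(-1)^j\,(y_j,\ tu_j,\ t^{-1}+tw_j,\ t^3Z_j),\\
h_{2j+1}&=(-1)^j\,(Y_j,\ t^{-1}+tW_j,\ t^5U_j,\ tz_j),\\
p_{2j}(\lambda)&=(1+\mu_{2j}+g_j\lambda)(1-t^2\lambda)+t^8\chi_j\lambda,\\
p_{2j+1}(\lambda)&=\big[(1+\mu_{2j+1})(1-\lambda/\sigma)+t^2\varphi_j\lambda\big](1-t^2\lambda/2)+t^4\psi_j\lambda,
\end{aligned}
$$
except that $g_0$ is replaced by $t^{-2}g_0$ in $p_0$. The unknowns are $\sigma$ and the fourteen sequences indexed by $j$, each taken in $\mathcal X$. We add the normalization $w_0=0$ and write $\epsilon=t^4\zeta$.

Divide each scalar equation by its leading power of $t$, noting that the terms $\pm t^{-2}$ in (15) cancel. The equations become polynomial in the unknowns, $1/\sigma$, $t$ and $\zeta$. They therefore define a smooth map of Banach spaces, including at $t=\zeta=0$.

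At $t=\zeta=0$, the four components of (13) for $i=0$ are
$$g_0y_0=0,\qquad\sigma g_0u_0=1,\qquad U_0=\chi_0,\qquad g_0Z_0=0 .\tag{16}$$
For $i=2j\ge2$, with $\mu=\mu_{2j}$, they are
$$Y_j-\mu Y_{j-1}=(1+\mu+g_j)y_j,\quad\mu=1,\quad U_j-\mu U_{j-1}=\chi_j,\quad z_j-\mu z_{j-1}=-2g_jZ_j .\tag{17}$$
For $i=2j+1$, with $\mu=\mu_{2j+1}$, they are
$$\mu y_j-y_{j+1}=(1+\mu)(1-\sigma^{-1})Y_j,\quad\mu u_j-u_{j+1}=\sigma\varphi_j,\quad\mu=1,\quad\mu Z_j-Z_{j+1}=2\psi_jz_j .\tag{18}$$
Equations (14) become
$$Y_jy_j+\sigma u_j=1,\qquad Y_jy_{j+1}+\sigma u_{j+1}=-1,\tag{19}$$
$$Y_jy_l+\sigma^2u_l+U_j+4z_jZ_l=0,\qquad l=j,\ j+1 .\tag{20}$$
Equations (15) become
$$
\begin{aligned}
2W_j-w_j-w_{j+1}&=(y_{j+1}+Y_j)(y_j-Y_j)+u_j-u_{j+1},&&j\ge0,\\
2w_j-W_j-W_{j-1}&=(Y_j-y_j)(Y_{j-1}+y_j),&&j\ge1 .
\end{aligned}\tag{21}
$$

*Step 2: solution of (16)–(20) for fixed $\sigma$.* Put $s=2-2/\sigma$, which is near $2-\sqrt2<0.6$. The equations give $\mu_i=1$ for $i\ge1$, $y_0=Z_0=0$, $g_0=1$, and
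$$Y_j=(y_j-y_{j+1})/s,\qquad\sigma u_j=1-Y_jy_j .$$
The second equation in (19) is then $y_j(Y_j-Y_{j-1})=2$ for $j\ge1$, that is,
$$y_j(2y_j-y_{j-1}-y_{j+1})=2s .$$
We take $y=\sqrt s\,x$, with $x$ from Lemma 2(i). Then $y_j^2\le1.44\,s<0.9$. By (17), the numbers $g_j=2/y_j^2-2$, $j\ge1$, are positive and bounded away from zero, and
$$Z_j=-(z_j-z_{j-1})/(2g_j).$$

Subtract the two equations (20), and use $\sigma(u_j-u_{j+1})=2-Y_j(y_j-y_{j+1})$ and $(\sigma-1)/s=\sigma/2$. With $\gamma_0=0$ and $\gamma_j=1/g_j$ for $j\ge1$, this gives
$$z_j\big[\gamma_j(z_j-z_{j-1})+\gamma_{j+1}(z_j-z_{j+1})\big]=\sigma\Big(1-\frac{(y_j-y_{j+1})^2}4\Big).$$
The right-hand side exceeds $0.1\sigma$. After division by $\gamma_j+\gamma_{j+1}$, Lemma 2(ii) supplies $z$. The remaining equations determine $U,\chi,\varphi,\psi$ explicitly.

Each elimination either used Lemma 2 or divided by a quantity bounded away from zero. The same eliminations solve the linearized system uniquely. Hence the derivative of (16)–(20), with respect to all unknowns other than $\sigma,w,W$, is an isomorphism.

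*Step 3: the choice of $\sigma$.* The unknowns $w,W$ occur only in (21), which prescribes the second differences of the interlaced sequence $w_0,W_0,w_1,W_1,\dots$ The decaying part of a right-hand side can always be summed twice from infinity. Therefore (21) is solvable with $w,W\in\mathcal X$ exactly when the periodic parts of its right-hand sides have total sum zero over a period. The condition $w_0=0$ makes the solution unique.

We have $\bar y=\sqrt s\,(1,1,-1,-1)$ and $\bar Y=(0,2,0,-2)/\sqrt s$. The two lines of (21) contribute $8-8/s$ and $8-4s$, so the condition is
$$16-4s-8/s=0 .$$
It has the simple root $s=2-\sqrt2$, which corresponds to $\sigma=\sqrt2$. In the linearization of (21), a unique variation of $\sigma$ thus restores the zero-sum condition. Together with Step 2, this shows that the full limiting system has a solution at which its derivative is an isomorphism.

*Step 4: perturbation.* By the implicit function theorem, there are solutions with uniformly bounded unknowns for all sufficiently small $t$ and $\zeta$. Fix one such $t>0$. For all sufficiently small $\epsilon$, we obtain a solution of (13)–(15) with $\|h_i\|\le L$, where $L$ is an absolute constant.

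The positive eigenvalues of $A$ lie in $[1/2,2t^{-2}]$, so we take $D=4t^{-2}$. If $\epsilon L^2<1$, then $(v_{i+1},v_i)>0$, and Lemma 1 gives
$$\frac{\|r^{(i+1)}\|^2}{\|r^{(i)}\|^2}=\cos^2\angle(v_i,v_{i+1})\ge1-\frac{\|v_{i+1}-v_i\|^2}{\|v_i\|^2}\ge1-4L^2\epsilon .$$
Since $\epsilon=1/(2R)$, the theorem follows. $\square$

Table 1 collects the results.

| Method | Order of the worst-case iteration count |
|---|---|
| PSDI; best admissible rule of fixed degree $m\ge2$ | $R\ln(1/\delta)$ |
| Scheme (11), for $d/c\ge D$ | $R\ln(1/\delta)$ |
| PSDI-1D with shifts (5) as in Corollary 2, in mean square | $\ln R\,\ln(1/\delta)$ |
| PMINRES | $\ln R\,\ln(1/\delta)$ |

*Table 1. Steps needed for relative residual $\delta\le1/2$, with $a/b>1$ and $d/c>1$ fixed and $R\to\infty$.*

## 5. Examples

**Example 1.** Consider a saddle point system whose Schur complement preconditioner is badly scaled:
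$$A=\begin{bmatrix}F&G^T\\G&0\end{bmatrix},\qquad T=\mathrm{diag}(\tilde F^{-1},\epsilon\tilde S^{-1}),\qquad0<\epsilon\le\tfrac18 .$$
Suppose that $\tilde F$ and $\tilde S$ are SPD, and that the spectra of $\tilde F^{-1}F$ and $\tilde S^{-1}G\tilde F^{-1}G^T$ lie in $[1,2]$. The bounds of Rusten and Winther [17] place the spectrum of $TA$ in $[-2\epsilon,-\epsilon/3]\cup[1,3]$.

Here $\kappa=18$, whereas $\hat\kappa=3+18/\epsilon$. The bound for PSDI gives $O(1/\epsilon)$ steps per digit, and Theorem 2 gives $O(\ln(1/\epsilon))$.

**Example 2.** In interior eigenvalue computations, a target close to a simple eigenvalue produces one preconditioned eigenvalue $b$ near zero, which we may take to be negative. Suppose that the others satisfy $4|b|\le c\le|\lambda|\le d$. Then Theorem 2 applies with $a=b$ and shifts in $\{0,d\}$. It gives $O((d/c)^2\ln(d/|b|))$ steps per digit, and $b$ enters the algorithm only through the logarithm in $M$.

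## 6. Conclusions

For intervals of unequal length, the loss incurred by extending the shorter interval is real. No admissible rule of degree two avoids it. Its order in $R$ also persists for admissible rules of any fixed degree and, when $d/c\ge D$, for the locally optimal three-term scheme. Occasional random shifts reduce this dependence from linear to logarithmic, which is the order of PMINRES.

The lower bounds use specially chosen initial residuals and make no claim about typical ones. We have not shown that the powers of $a/b$ and $d/c$ in Corollary 2 are optimal. Theorem 2 does not cover the original choice in [1] of a fresh uniform shift at every step.
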